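\documentclass[11pt]{article}
\usepackage{times,fullpage,booktabs,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,algo2e]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dhel}{d_{\mathrm H}}
\newcommand{\dkl}{d_{\mathrm{KL}}}
\newcommand{\dchi}{d_{\chi^2}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\ii}{\mathrm i}

\title{Testing Exponential Families: Beyond Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
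We consider {\em identity testing} in an arbitrary exponential family of dimension $D$. Bhattacharyya, Gayen, Kandasamy and Vinodchandran (ALT '21) showed that product distributions can be tested with $O(\sqrt D/\eps^2)$ samples, and that tolerance in $\chi^2$ distance costs nothing extra. For general families, such as low-temperature Ising models, the benchmark has been to learn the distribution from $O(D/\eps^2)$ samples. We prove that {\em every} exponential family has an identity tester in Hellinger distance that uses
\[
O\big(D^{3/4}\sqrt{\log(BD/\eps)}/\eps^2\big)
\]
samples, where $B$ is any a priori bound on the KL divergence. Nothing is assumed about the reference distribution or the sufficient statistics. In particular, Ising models on $n$ spins, with an unknown graph and parameters bounded by $\beta$, can be tested with $O(n^{3/2}\sqrt{\log(n\beta/\eps)}/\eps^2)$ samples, whereas learning them takes $\Theta(n^2/\eps^2)$. We also show that neither feature of the product case persists in general. Even when $\log B$ is polylogarithmic in $D$, non-tolerant testing can require $D^{2/3-o(1)}$ samples, and any constant $\chi^2$ tolerance can raise the cost to $D^{1-o(1)}$.
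\end{abstract}

\section{Introduction}

This paper asks how much structure a high-dimensional model needs before testing it becomes cheaper than learning it. In {\em identity testing}, a distribution $Q$ is known, samples arrive from an unknown $P$, and we must tell $P=Q$ apart from $P$ being $\eps$-far from $Q$. A {\em tolerant} tester must also accept every $P$ that is close to $Q$. On a domain of size $N$ the non-tolerant problem takes $\Theta(\sqrt N/\eps^2)$ samples \cite{Pan08,VV14}. This is prohibitive in high dimension, so one assumes that $P$ belongs to a model with few parameters.

Product distributions over $\Sigma^n$ are the simplest such model, with $D=\Theta(n|\Sigma|)$ parameters. Extending \cite{CDKS17,DP17}, Bhattacharyya, Gayen, Kandasamy and Vinodchandran \cite{BGKV21} established two facts about them. First, identity testing in Hellinger distance takes $\Theta(\sqrt D/\eps^2)$ samples, polynomially fewer than learning. Second, the same number suffices when the tester must accept all $P$ with $\dchi(P,Q)\le\eps^2/9$. They proposed this case as a guide to structured distributions at large.

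Their proofs split a global distance into a sum over coordinates. Sublinear testers for other high-dimensional models likewise rely on a local decomposition, on rapid mixing, or on a well-behaved reference distribution. A Markov random field at low temperature offers none of these. What it does share with a product distribution is that its log-density lies in a known linear space of low dimension: both are {\em exponential families}. We determine which of the two facts follows from this property alone, when the parameters have a moderate number of bits. A polynomial saving over learning does follow. Free $\chi^2$ tolerance does not.

\subsection{Our Contributions}

Throughout, $D$ is the dimension of the family and $B$ is a promised bound on $\dkl(Q,P)$. Only $\log B$ enters our bounds. For a graphical model, $\log B$ is at most the bit length of the largest parameter plus $O(\log D)$. Table~\ref{tab} summarizes the results.

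\begin{table}[h]
\centering
\caption{\footnotesize Sample complexity of identity testing against $\dtv(P,Q)\ge\eps$, for a small constant $\eps$ and $\log B\le\mathrm{polylog}(D)$. The last column is the worst case over families of dimension $D$. Its final upper bound comes from learning.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
 & Product distributions \cite{BGKV21} & Exponential families\\ \midrule
$P=Q$ & $\Theta(\sqrt D)$ & {\em UB}: {\em Below}\\
 & & {\em LB}: $D^{2/3-o(1)}$, Theorem~\ref{thm:lb}\\ \addlinespace
$\dchi(P,Q)\le\eps^2D^{-1/4}$ & $\Theta(\sqrt D)$ & {\em UB}: $\tilde O(D^{3/4})$, Theorem~\ref{thm:main}\\
 & & {\em LB}: {\em Above}\\ \addlinespace
$\dchi(P,Q)\le\eps^2/9$ & $\Theta(\sqrt D)$ & {\em UB}: $O(D)$ \cite{DL01}\\
 & & {\em LB}: $D^{1-o(1)}$, Theorem~\ref{thm:tol}\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Identity testing in every exponential family}
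\begin{itemize}
\item[-] Our main result is a Hellinger identity tester with $\tilde O(D^{3/4}/\eps^2)$ samples, valid for any reference distribution on any sample space. It tolerates $\chi^2$ distance up to about $\eps^2D^{-1/4}$.
\item[-] The usual approach is to show that a far $P$ visibly shifts the mean of the sufficient statistic. This can fail, because $\ln(P/Q)$ may be dominated by rare points. We prove instead that there are {\em few} members for which it fails. After a suitable rescaling of the statistic, the members whose first two moments look correct to $m$ samples are covered by $\exp(\tilde O(D^{3/2}/m))$ small Hellinger balls, for constant $\eps$. At $m\approx D^{3/4}$ we can afford to test against every ball.
\item[-] The exponent cannot be lowered to $1/2$, or to anything below $2/3$.
\end{itemize}

\subsubsection*{Tolerant testing}
\begin{itemize}
\item[-] Any constant $\chi^2$ tolerance can force $D^{1-o(1)}$ samples, which is optimal up to the $o(1)$. Together with our tester, this separates $\chi^2$-tolerant from non-tolerant identity testing by a polynomial factor. No such separation occurs for unstructured distributions \cite{ADK15,DKW18} or for product distributions \cite{BGKV21}.
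\end{itemize}

\subsubsection*{Markov random fields}
For Ising models on a known graph with $n$ vertices and edge set $E$, we obtain a tester with $\tilde O((n+|E|)^{3/4}/\eps^2)$ samples. The inverse temperature $\beta$ enters only through a factor $\sqrt{\log\beta}$. An unknown graph is handled by taking $E$ to be all pairs. Both lower bounds hold for bounded-degree Ising models in which only the external fields are unknown. Binary product distributions are the special case in which the known couplings are zero.

\medskip
We do not close the gap between the exponents $2/3$ and $3/4$. Our tester is not computationally efficient, and it gives no saving once $\log B\ge\sqrt D$.

\subsection{Related Work}

The sets $\{p>p'\}$ formed from two densities in the family have VC dimension at most $D$. Hence $O(D/\eps^2)$ samples suffice to learn in total variation \cite{DL01}. Devroye, Mehrabian and Reddad \cite{DMR20} showed that this is tight for Ising models on any given graph. To our knowledge, no better bound for identity testing was available in the generality considered here.

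Daskalakis, Dikkala and Kamath \cite{DDK18} test arbitrary Ising models with $\tilde O((n^4\beta^2+n^2h^2)/\eps^2)$ samples, where $\beta$ and $h$ bound the couplings and fields. Their $\eps$ is measured in symmetrized KL divergence, a more demanding criterion than ours, and they obtain better bounds for forests and at high temperature. Yang and Yoshida \cite{YY26} recently reached the square-root rate for uniformity testing in the monomer-dimer model on bounded-degree graphs, using entropy factorization. Bayes nets are treated in \cite{CDKS17,DP17} and univariate structured families in \cite{DKN15}. Bun, Desai and Ferreira Pinto \cite{BDF26} give general testers whose cost is governed by uniform convergence. Polynomial-time identity testing of general Ising models is impossible unless $\mathrm{RP}=\mathrm{NP}$ \cite{BBCSV19}.

Several ingredients of our proofs are known. The rescaling in Lemma~\ref{lem:scale} is a regularized form of Maronna's scatter estimator \cite{Mar76}, and is related to Forster's transform \cite{For02} and to the reweighting in \cite{CLM15}. The two-block statistic is standard in mean testing, see \cite{DKP23}. The formula for symmetrized KL divergence as an inner product of parameters and means also underlies \cite{DDK18}. Our last step uses the robust tests of Le Cam and Birg\'e \cite{LC73,Bir13}. The new step is the covering bound of Lemma~\ref{lem:pack}. In Section~\ref{sec:tol}, hiding an oscillation along an unknown direction is in the spirit of \cite{DKS17}, and matching it by a polynomial only on typical inner products follows \cite{AW17}. Section~\ref{sec:lb} uses the second-moment method as in \cite{Pan08}, and isolates one term of a sum by strict convexity, as in Behrend's construction \cite{Beh46}.

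\section{Preliminaries and Formal Statements of Results}

For distributions $P,P'$ with densities $p,p'$, let
\[
\dtv(P,P')=\tfrac12\int|p-p'|,\qquad \dhel^2(P,P')=\tfrac12\int(\sqrt p-\sqrt{p'})^2,
\]
\[
\dkl(P,P')=\int p\ln\frac p{p'},\qquad \dchi(P,P')=\int\frac{(p-p')^2}{p'}.
\]
We use the standard inequalities $\dtv\le\sqrt2\,\dhel\le\sqrt{\dchi}$ and $\dtv\le\frac12\sqrt{\dchi}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Testers must be correct with probability at least $2/3$.

\begin{definition}
Let $Q$ be a distribution on a measurable space $\mathcal X$. Let $V$ be a linear space of measurable real functions on $\mathcal X$ that contains the constants and has dimension at most $D$, where $D\ge2$. The {\em exponential family} $\cE(Q,V)$ consists of the distributions whose density with respect to $Q$ is $e^f$ for some $f\in V$. For $B\ge1$, let $\cE_B$ be the set of its members $P$ with $\dkl(Q,P)\le B$.
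\end{definition}

Any member of an exponential family can serve as its base measure, so this describes every identity testing problem inside such a family. From now on densities are taken with respect to $Q$. If $P\in\cE_B$ has density $e^f$, then $\max\{f,0\}\le e^f$ gives
\begin{equation}\label{eq:l1}
\E_Q|f|=\dkl(Q,P)+2\,\E_Q\max\{f,0\}\le B+2\le3B.
\end{equation}

\begin{fact}[Le Cam, Birg\'e; see \cite{Bir13}]\label{fact:test}
There is an absolute constant $c>0$ with the following property. For all distributions $P_0,P_1$ with $\dhel(P_0,P_1)=\rho>0$ and every $m$, there is a test on $m$ samples from $P$ which, for $j=0,1$, outputs $j$ with probability at least $1-e^{-cm\rho^2}$ whenever $\dhel(P,P_j)\le\rho/3$.
\end{fact}

\subsection{Formal Statements of Main Results}

We begin with the upper bound. The constant in the $O(\cdot)$ is absolute.

\begin{theorem}[$\dchi$-versus-$\dhel$ identity tester]\label{thm:main}
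Let $Q,V,B$ be given, along with $0<\eps\le1$ and $0\le\delta\le\eps^2/10^5$. Put $L=\ln(2BD/\eps)$. There is a tester that takes
\[
O\left(\frac{D^{3/4}\sqrt L}{\eps^2}+\frac{DL\,\delta}{\eps^4}\right)
\]
samples from $P$, accepts every distribution $P$ with $\dchi(P,Q)\le\delta$, and rejects every $P\in\cE_B$ with $\dhel(P,Q)\ge\eps$.
\end{theorem}

\begin{corollary}[Markov random fields]\label{cor:mrf}
Let $\mathcal S$ be a known collection of nonempty subsets of $[n]$, let $D=\sum_{S\in\mathcal S}|\Sigma|^{|S|}$, and let $\beta\ge1$. Consider the distributions on $\Sigma^n$ proportional to $\exp(\sum_{S\in\mathcal S}g_S(x_S))$ with all $|g_S|\le\beta$. Identity in this class can be tested, in $\dhel$ or $\dtv$, with $O(D^{3/4}\sqrt{\log(\beta D/\eps)}/\eps^2)$ samples. For Ising models on an unknown graph this is $O(n^{3/2}\sqrt{\log(n\beta/\eps)}/\eps^2)$.
\end{corollary}

In the lower bounds, $P$ is promised to lie in $\cE_B$ in both cases.

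\begin{theorem}[$\dchi$-versus-$\dtv$ lower bound]\label{thm:tol}
There is a constant $\eps_0>0$ such that, for every constant $\delta>0$ and infinitely many $D$, some family of dimension $D$ with $\ln B\le\ln^2D$ requires $D^{1-o(1)}$ samples to distinguish $\dchi(P,Q)\le\delta$ from $\dtv(P,Q)\ge\eps_0$.
\end{theorem}

\begin{theorem}[Non-tolerant lower bound]\label{thm:lb}
For infinitely many $D$, some family of dimension at most $D$ with $\ln B=O(\ln^4D)$ requires $D^{2/3-o(1)}$ samples to distinguish $P=Q$ from $\dtv(P,Q)\ge1/3$.
\end{theorem}

\begin{corollary}[Ising models with known couplings]\label{cor:ising}
Both lower bounds hold, with $n$ in place of $D$ and $\ln B\le\mathrm{polylog}(n)$, for Ising models on a known bounded-degree graph with $n$ vertices in which $P$ and $Q$ differ only in their external fields.
\end{corollary}

\section{An Identity Tester for Every Exponential Family}

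In this section we fix
\[
\eta=\eps^2/10^4,\qquad R=D/\eta,\qquad\lambda=(\eta/(12B))^2.
\]
Since $L>1$, each of these numbers lies between $e^{-O(L)}$ and $e^{O(L)}$.

\subsection{Rescaling the Sufficient Statistic}

The sufficient statistic may be heavy-tailed and badly conditioned under $Q$. We shrink it on a set of small probability so that it becomes bounded and, up to a regularizer, isotropic.

\begin{lemma}\label{lem:scale}
There are maps $w:\mathcal X\to(0,1]$ and $\phi:\mathcal X\to\mathbb R^D$ and a symmetric matrix $\Lambda$ such that:
\begin{enumerate}
\item[(1)] $\|\phi\|^2\le R$ everywhere, with equality wherever $w<1$.
\item[(2)] $\E_Q[\phi\phi^\top]+\Lambda=I$ and $\Lambda\succeq\frac{\lambda}{4RD}I$.
\item[(3)] For each $Q$-integrable $f\in V$ there is $\theta\in\mathbb R^D$ such that $wf=\theta\cdot\phi$ holds $Q$-almost everywhere,
$\|\theta\|\le2\sqrt{RD}\,\E_Q|f|$, and $\theta^\top\Lambda\theta\le\lambda(\E_Q|f|)^2$.
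\end{enumerate}
\end{lemma}

\begin{proof}
By John's theorem, every norm in dimension at most $D$ is within a factor $\sqrt D$ of a Euclidean norm. Apply this to $\E_Q|f|$ on the integrable members of $V$, modulo null functions, and pad with zero coordinates if needed. We get $\psi:\mathcal X\to\mathbb R^D$ such that $\E_Q|v\cdot\psi|\le\sqrt D\|v\|$ for all $v$, and every integrable $f\in V$ equals $v_f\cdot\psi$ almost everywhere for some $v_f$ with $\|v_f\|\le\E_Q|f|$.

For $S\succ0$ define
\[
w_S^2=\min\Big\{1,\frac R{\psi^\top S^{-1}\psi}\Big\},\qquad F(S)=\E_Q[w_S^2\psi\psi^\top]+\lambda I,
\]
with $w_S=1$ where $\psi=0$. Then $w_S^2\psi\psi^\top\preceq RS$, and $S\preceq S'$ implies $F(S)\preceq F(S')$. Let $S_0=4RD\cdot I$. For a unit v, we have $w_{S_0}|v\cdot\psi|\le2R\sqrt D$, so
\[
v^\top F(S_0)v\le2R\sqrt D\;\E_Q|v\cdot\psi|+\lambda\le4RD.
\]
Thus the iterates of $F$ from $S_0$ decrease, and they stay above $\lambda I$. By bounded convergence their limit $S$ satisfies $F(S)=S$. Set $w=w_S$, $\phi=wS^{-1/2}\psi$, $\Lambda=\lambda S^{-1}$ and $\theta=S^{1/2}v_f$. Item (1) is the definition of $w_S$. Items (2) and (3) follow from $F(S)=S\preceq S_0$.
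\end{proof}

For any distribution $P$, write $\mu_P=\E_P[\phi]$ and $M_P=\E_P[\phi\phi^\top]$, and define
\[
\Delta(P)=\|\mu_P-\mu_Q\|^2+\frac1R\|M_P-M_Q\|_F^2 .
\]

\begin{lemma}\label{lem:yes}
Every $P$ satisfies $\Delta(P)\le2\,\dchi(P,Q)$.
\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $(\E_Pg-\E_Qg)^2\le\dchi(P,Q)\,\E_Qg^2$. Recall that $M_Q\preceq I$. For $g=v\cdot\phi$ with $\|v\|=1$, we have $\E_Qg^2\le1$. For $g=\phi^\top Z\phi$ with $\|Z\|_F=1$, we have $\E_Qg^2\le R\,\E_Q\|Z\phi\|^2\le R$. Maximize over $v$ and $Z$.
\end{proof}

The next lemma is a variance calculation, given in the Appendix.

\begin{lemma}\label{lem:stat}
For $\tau>0$, there is a statistic $T$ of $O(\sqrt D/\tau+\sqrt{R/\tau}+1)$ samples such that, for every distribution $P$, we have $|T-\Delta(P)|\le\frac14\max\{\tau,\Delta(P)\}$ with probability at least $9/10$.
\end{lemma}

\subsection{Few Members Have the Right Moments}

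\begin{lemma}\label{lem:pack}
Let $0<\tau\le\eta$. Suppose that $P_1,\dots,P_N\in\cE_B$ satisfy $\Delta(P_i)\le\tau$ for all $i$, and $\dhel(P_i,P_j)>\eps/50$ for all $i\ne j$. Then $\ln N=O(1+RL\tau)$.
\end{lemma}

We will encode $P$ by the random vector $\mu_P+(M_P+\Lambda)h$, where $h$ is a small Gaussian. Apart from the regularizer, this is the integral of $\phi$ against $(1+h\cdot\phi)P$, a small {\em multiplicative} perturbation of $P$. Such a perturbation still identifies $P$ within the family, however degenerate $M_P$ may be. On the other hand, when $\Delta(P)$ is small the law of the encoding is close to a fixed Gaussian, so it carries little information. The first of these claims rests on a pointwise inequality.

\begin{claim}\label{clm:point}
For $p,p'>0$ and $|s|,|s'|\le1/4$,
\[
\big(p(1+s)-p'(1+s')\big)\ln\frac p{p'}\ \ge\ 2(\sqrt p-\sqrt{p'})^2-2(ps^2+p's'^2).
\]
\end{claim}
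\begin{proof}
By symmetry assume $\ell=\ln(p/p')\ge0$. The left side equals $(p-p')(1+s)\ell+p'(s-s')\ell$. Since $p'\ell\le p-p'$ and $p'\le p$,
\[
p'|s-s'|\ell\le\tfrac14p'\ell^2+p'(s-s')^2\le\tfrac14(p-p')\ell+2(ps^2+p's'^2).
\]
So the left side is at least $\frac12(p-p')\ell-2(ps^2+p's'^2)$. Finally, Cauchy--Schwarz gives
\[
(\sqrt p-\sqrt{p'})^2=\Big(\int_{p'}^p\frac{dt}{2\sqrt t}\Big)^2\le\tfrac14(p-p')\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Let $P$ be any of the $P_i$. Since $R\tau\le D$, Lemma~\ref{lem:scale} gives
\begin{equation}\label{eq:trace}
\tr M_P\le\tr M_Q+\sqrt D\,\|M_P-M_Q\|_F\le2D,\qquad P(w<1)\le\frac{\tr M_P}R\le2\eta.
\end{equation}

{\em The encoding.} Let $h\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=1/(C_0RL)$, for a large absolute constant $C_0$. Write $h\cdot\phi=s_h+e_h$, where $s_h=h\cdot\phi$ at points with $|h\cdot\phi|\le1/4$, and $s_h=0$ elsewhere. Call $h$ {\em good for $P$} if
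\[
\|h\|\le1,\qquad\E_P(h\cdot\phi)^2\le\eta,\qquad\E_P|e_h|\le\frac{\eta}{12BR\sqrt D}.
\]
We have $\E_h\|h\|^2=\sigma^2D\le1/C_0$ and $\E_h\E_P(h\cdot\phi)^2=\sigma^2\,\tr M_P\le2\eta/C_0$. At each point of $\mathcal X$, the variable $h\cdot\phi$ is a centered Gaussian of variance at most $1/(C_0L)$, so $\E_h|e_h|\le e^{-C_0L/32}$. The third threshold is at least $e^{-O(L)}$. By Markov's inequality, for large $C_0$ the vector $h$ is good with probability at least $1/2$.

Put $H_P=M_P+\Lambda\succ0$, and let $Y_P=\{\mu_P+H_Ph: h\text{ is good for }P\}$.

{\em The sets $Y_{P_i}$ are disjoint.} Suppose that two of the distributions, $P$ and $P'$ with densities $p$ and $p'$, satisfy
\[
\mu_P+H_Ph=\mu_{P'}+H_{P'}h',
\]
with $h$ good for $P$ and $h'$ good for $P'$. The function $\ln(p/p')$ lies in $V$, and $\E_Q|\ln(p/p')|\le6B$ by \eqref{eq:l1}. Lemma~\ref{lem:scale} provides $\theta$ with
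\[
\theta\cdot\phi=w\ln(p/p'),\qquad|\theta\cdot\phi|\le12BR\sqrt D,\qquad\theta^\top\Lambda\theta\le36\lambda B^2=\eta^2/4.
\]
Take the inner product of the assumed equality with $\theta$. As $\Lambda\preceq I$ and $\|h'-h\|\le2$,
\[
\E_Q\Big[\big(p(1+h\cdot\phi)-p'(1+h'\cdot\phi)\big)\,\theta\cdot\phi\Big]=\theta^\top\Lambda(h'-h)\le\eta.
\]
Dropping $e_h$ and $e_{h'}$ changes the left side by at most $2\eta$. Therefore
\[
\E_Q\Big[w\,\big(p(1+s_h)-p'(1+s_{h'})\big)\ln\frac p{p'}\Big]\le3\eta.
\]
Claim~\ref{clm:point} and $0<w\le1$ now give $2\,\E_Q[w(\sqrt p-\sqrt{p'})^2]\le7\eta$. By \eqref{eq:trace}, the set $\{w<1\}$ contributes at most $4\eta$ to $\E_Q(\sqrt p-\sqrt{p'})^2$. Hence $2\dhel^2(P,P')\le8\eta$, that is, $\dhel(P,P')\le\eps/50$. This forces $P=P'$.

{\em Counting.} Let $\gamma=\mathcal N(\mu_Q,\sigma^2I)$. By disjointness, some $P=P_i$ has $\gamma(Y_P)\le1/N$. The law $\gamma_P=\mathcal N(\mu_P,\sigma^2H_P^2)$ of its encoding has $\gamma_P(Y_P)\ge1/2$. By data processing and the formula for the divergence between Gaussians,
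\[
\tfrac12\ln N-\ln2\ \le\ \dkl(\gamma_P,\gamma)=\frac{\|\mu_P-\mu_Q\|^2}{2\sigma^2}+\frac12\sum_{j=1}^D(\kappa_j^2-1-2\ln\kappa_j),
\]
where the $\kappa_j$ are the eigenvalues of $H_P$. The first term is $O(RL\tau)$.

A summand with $\kappa_j\ge1/2$ is at most $3(\kappa_j-1)^2$. A summand with $\kappa_j<1/2$ is at most $2\ln(4RD/\lambda)=O(L)$, since $H_P\succeq\Lambda$. In both cases it is $O(L)(\kappa_j-1)^2$. Because $H_P-I=M_P-M_Q$, the sum is $O(L)\|M_P-M_Q\|_F^2=O(RL\tau)$.
\end{proof}

\subsection{The $\dchi$-vs-$\dhel$ Tester}

\begin{algorithm2e}[h]
\caption{Decide between $\dchi(P,Q)\le\delta$ (`yes') and $P\in\cE_B$ with $\dhel(P,Q)\ge\eps$ (`no').}
\label{alg}
Set $\tau=\max\{\eta D^{-1/4}L^{-1/2},\,8\delta\}$\;
Compute the statistic $T$ of Lemma~\ref{lem:stat}. If $T>\tau/2$, output `no'\;
Choose a maximal subset $P_1,\dots,P_N$ of $\{P'\in\cE_B:\Delta(P')\le\tau,\ \dhel(P',Q)\ge\eps\}$ whose pairwise Hellinger distances exceed $\eps/50$\;
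Draw $\lceil\ln(10N+10)/(c\eps^2)\rceil$ new samples. On them, run the test of Fact~\ref{fact:test} between $Q$ and each $P_i$\;
Output `no' if some test prefers $P_i$, and `yes' otherwise\;
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Algorithm~\ref{alg}. Since $\tau\le\eta$, Lemma~\ref{lem:pack} shows that the subset in line 3 is finite, with $\ln(N+1)=O(1+RL\tau)$. It does not depend on the samples.

Suppose $\dchi(P,Q)\le\delta$. Then $\Delta(P)\le\tau/4$ by Lemma~\ref{lem:yes}, so line 2 rejects with probability at most $1/10$. Also $\dhel(P,Q)\le\eps/3$. By Fact~\ref{fact:test} and a union bound, line 5 rejects with probability at most $1/10$.

Suppose $P\in\cE_B$ and $\dhel(P,Q)\ge\eps$. If $\Delta(P)>\tau$, line 2 rejects with probability at least $9/10$. Otherwise maximality gives an $i$ with $\dhel(P,P_i)\le\eps/50$, and the $i$-th test prefers $P_i$ with probability at least $9/10$.

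The number of samples is
\[
O\left(\frac{\sqrt D}\tau+\sqrt{\frac R\tau}+\frac{1+RL\tau}{\eps^2}\right)=O\left(\frac{D^{3/4}\sqrt L}{\eps^2}+\frac{DL\delta}{\eps^4}\right).\qedhere
\]
\end{proof}

\subsection{Application: Markov Random Fields}

\begin{proof}[Proof of Corollary~\ref{cor:mrf}]
Let $V$ be spanned by the indicators of the events $x_S=a$, for $S\in\mathcal S$ and $a\in\Sigma^S$. Any two distributions in the class satisfy $\ln(P/Q)\in V$ and $|\ln(P/Q)|\le4\beta|\mathcal S|$. Apply Theorem~\ref{thm:main} with $B=4\beta|\mathcal S|$ and $\delta=0$. For $\dtv$, replace $\eps$ by $\eps/\sqrt2$. For Ising models on an unknown graph, let $\mathcal S$ consist of all pairs.
\end{proof}

Known hard constraints can be absorbed into $Q$. For example, take the monomer-dimer model on any graph with edge set $E$, with log-weights bounded by $\beta\ge1$ in absolute value. The same argument gives a tester with $O(|E|^{3/4}\sqrt{\log(2\beta|E|/\eps)}/\eps^2)$ samples, with no dependence on the degrees.

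\section{Lower Bounds}

In both constructions $Q$ is uniform and the domain is split into blocks. Each block receives independent hidden parameters.

\subsection{Hardness of $\dchi$-vs-$\dtv$ Tolerant Identity Testing}\label{sec:tol}

On each block, the `yes' density will be a smooth window that is nearly constant on most of the block. The `no' density multiplies this window by a rapid oscillation in a hidden direction. The window lets us replace the oscillation by a polynomial from a small space.

Let $r$ be a large integer, let $\omega=r^{3/4}\ln r$, and let $k$ be the largest power of two not exceeding $r^{r/20}$. Let $W$ be the least integer with $W\ge10r\ln^2r$ and $W\equiv2\pmod4$. The domain consists of the triples
\[
(i,x,y)\in[k]\times[-1,1]^r\times[-1,1].
\]
Let $V$ consist of the functions that, for each $i$, are polynomials of degree at most $W$ in $(x,y)$. Then
\[
D=k\binom{W+r+1}{r+1}=k\,e^{O(r\ln\ln r)}=k^{1+o(1)}.
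\]

For $v\in[-1,1]^r$, write $t=(v\cdot x)/r^{0.55}$. Let $\rho(s)=e^{\cos s}/I_0$, where $I_0\ge1$ makes the average of $\rho$ over a period equal to $1$. Define
\[
b_v(x,y)=\frac{e^{-t^4}}{Z_v},\qquad\tilde a_v(x,y)=b_v(x,y)\,\rho(\omega t+\pi y),\qquad\text{where }Z_v=\E_xe^{-t^4}.
\]
Averaging first over $y$ shows that both are densities with respect to the uniform distribution on a block. It also shows that $\dtv(\tilde a_v,b_v)$ is a positive absolute constant, which we call $2\eps_0$.

Since $\E_x(v\cdot x)^4\le r^2$, we have $Z_v\ge1-r^{-0.2}$. Thus, uniformly in $v$,
\begin{equation}\label{eq:window}
b_v\le1+2r^{-0.2}\le2,\qquad\tilde a_v\le6.
\end{equation}

Let $C_W$ be the Taylor polynomial of $\cos$ of degree $W$. Let $a_v$ be the density proportional to $\exp(-t^4+C_W(\omega t+\pi y))$.

\begin{claim}\label{clm:taylor}
For large $r$ and every $v$, $\dtv(a_v,\tilde a_v)\le r^{-r}$.
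\end{claim}
\begin{proof}
Because $W\equiv2\pmod4$, we have $C_W\le\cos$ on all of $\mathbb R$. So replacing $\cos$ by $C_W$ in the formula for $\tilde a_v$ only decreases it. It suffices to bound the mass lost.

If $|t|\le r^{1/4}\ln r$, then $|\omega t+\pi y|\le W/9$, and the Taylor error is at most $(e/9)^W\le e^{-W}$. Elsewhere $\tilde a_v\le6e^{-r\ln^4r}$. The mass lost is at most $e^{-W}+6e^{-r\ln^4r}\le r^{-r}$.
\end{proof}

The next claim says that the oscillation averages out, even after a bounded reweighting of $v$. All expectations and $L^2$ norms in it are with respect to uniform distributions.

\begin{claim}\label{clm:op}
For large $r$ and every $g\in L^2([-1,1]^r)$,
\[
\big\|\E_v[g(v)(\tilde a_v-b_v)]\big\|_2\le r^{-r/11}\|g\|_2 .
\]
\end{claim}
\begin{proof}
For real $\xi$, let $(K_\xi g)(x)=\E_v[e^{\ii\xi t}g(v)]$. This operator has norm at most $1$. By Plancherel's theorem on $\mathbb R^r$, its norm is also at most $(\pi r^{0.55}/(2|\xi|))^{r/2}$. The latter is at most $r^{-r/10}$ when $|\xi|\ge\omega/2$.

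Write $e^{-t^4}=\int G(\xi)e^{\ii\xi t}\,d\xi$. For real $t,s$ we have $\mathrm{Re}\,(t+\ii s)^4\ge t^4/2-17s^4$. Shifting the contour in the Fourier integral for $G$ therefore gives $|G(\xi)|=O(e^{17s^4-|\xi|s})$ for every $s\ge0$. Taking $s=(|\xi|/34)^{1/3}$ yields $|G(\xi)|=O(e^{-c'|\xi|^{4/3}})$ for a constant $c'>0$.

For an integer $j\neq0$, the operator with kernel $e^{-t^4}e^{\ii j\omega t}$ is $\int G(\xi)K_{\xi+j\omega}\,d\xi$. Its norm is at most
\[
r^{-r/10}\int|G|+\int_{|\xi|>\omega/2}|G|=O(r^{-r/10}),
\]
since $\omega^{4/3}=r\ln^{4/3}r$. Finally, expanding $\rho$ in its absolutely convergent Fourier series,
\[
\tilde a_v-b_v=Z_v^{-1}\sum_{j\ne0}\hat\rho(j)\,e^{\ii j\pi y}\,e^{-t^4}e^{\ii j\omega t}.
\]
Apply the operator bound to $g(v)/Z_v$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tol}]
Draw $v_1,\dots,v_k$ independently and uniformly. Let $P^{yes}$, $P^{no}$ and $\tilde P$ choose $i$ uniformly, and then draw $(x,y)$ from $b_{v_i}$, $a_{v_i}$ and $\tilde a_{v_i}$ respectively.

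The log-densities of $P^{yes}$ and $P^{no}$ lie in $V$, and are bounded in absolute value by $r^{O(W)}\le\exp(\ln^2D)$. By \eqref{eq:window}, $\dchi(P^{yes},Q)\le2r^{-0.2}$, which is below $\delta$ for large $r$. By Claim~\ref{clm:taylor}, $\dtv(P^{no},Q)\ge2\eps_0-o(1)$.

Take $m\le k$ samples. By Claim~\ref{clm:taylor}, replacing $P^{no}$ by $\tilde P$ changes their law by $o(1)$. Now switch the samples from $\tilde P$ to $P^{yes}$ one at a time, keeping the same hidden vectors.

Consider one switch, and condition on the block indices of all samples. Suppose the switched sample shares its block with $\ell$ others. The samples in the remaining blocks are independent of these and are unaffected. Within the block, the joint density changes by
\[
\E_v[g(v)(\tilde a_v-b_v)(x,y)],
\]
where $(x,y)$ is the switched sample and $g(v)$ is the product of the densities at the other $\ell$ samples. By \eqref{eq:window}, $0\le g\le6^\ell$. So Claim~\ref{clm:op} bounds the change in total variation by $6^\ell r^{-r/11}$.

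As $\E\,6^\ell=(1+5/k)^{m-1}\le e^5$, all the switches together cost at most $ke^5r^{-r/11}=o(1)$. Hence $k=D^{1-o(1)}$ samples do not suffice.
\end{proof}

\subsection{Hardness of Non-tolerant Identity Testing}\label{sec:lb}

Here $P$ assigns an almost deterministic label to a uniformly random point. The labels are the signs of functions from a small space. Normalizing them needs a larger space, but one normalizer can be shared by many functions that differ only by an overall sign.

Let $s$ be a large power of two, let $\cA=\{0,\dots,s-1\}^s$, and put $r=|\cA|=s^s$ and $K=r^2$. Index the rows of the $r\times r$ Walsh--Hadamard matrix by $\cA$. For $t\in\mathbb Z^s$, let $H_t:[r]\to\{\pm1\}$ be the row indexed by $t\bmod s$. Let $U$ be the span of the functions
\[
(a,b)\mapsto H_t(b)\,K^{2t\cdot a}\quad\text{on }\cA\times[r],\qquad t\in\{0,\dots,2s-2\}^s.
\]
Then $\dim U\le2^sr=r^{1+o(1)}$.

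\begin{claim}\label{clm:sign}
For every $u\in\cA$ and $c\in\{\pm1\}^{\cA}$, there is $z\in U$ such that, at every $(a,b)$, the sign of $z(a,b)$ is $c_aH_{a+u}(b)$ and $K/2\le|z(a,b)|\le K^{O(s^3)}$.
\end{claim}
\begin{proof}
Take
\[
z(a,b)=K\sum_{a'\in\cA}c_{a'}H_{a'+u}(b)\,K^{2(a'+u)\cdot a-\|a'\|^2}.
\]
The exponent equals $2u\cdot a+\|a\|^2-\|a-a'\|^2$. So the term $a'=a$ contributes at least $K$ in absolute value. Each of the other $r-1$ terms is smaller by a factor of at least $K=r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The domain consists of the tuples $(i,j,a,b,y)\in[r]\times[r]\times\cA\times[r]\times\{\pm1\}$. Let $V$ be spanned by all functions of $(i,a,b)$, together with the functions $y\,z_{ij}(a,b)$ with each $z_{ij}\in U$. Its dimension is at most $D=(2^s+1)r^3=r^{3+o(1)}$.

Draw shifts $u_i\in\cA$ and signs $c_{ia},\xi_{ij}$, all independently and uniformly. Let $z_i$ be given by Claim~\ref{clm:sign} for $(u_i,c_i)$. Let $P$ have density $e^f$, where
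\[
f=y\,\xi_{ij}\,z_i(a,b)-\ln\cosh z_i(a,b)\in V.
\]
This is a density because $e^f=1+y\xi_{ij}\tanh z_i(a,b)$. We may take $\ln B=O(s^3\ln K)=O(\ln^4D)$.

In total variation, $P$ is within $e^{-K}$ of the distribution $\tilde P$ with density $1+g$, where
\[
g=y\,\xi_{ij}\,c_{ia}\,H_{a+u_i}(b).
\]
In particular, $\dtv(P,Q)\ge1/2-e^{-K}$.

Let $g'$ be an independent copy of $g$. Orthogonality of the Hadamard rows gives $\E_Q[gg']=\frac1r\sum_iX_i$. Here the $X_i$ are independent copies of $X=J\bar\xi\bar c$, where $J$, $\bar\xi$ and $\bar c$ are independent, $J$ is the indicator of an event of probability $1/r$ (namely $u_i=u_i'$), and $\bar\xi,\bar c$ are averages of $r$ independent uniform signs.

The variables $\sqrt r\,\bar\xi$ and $\sqrt r\,\bar c$ are $1$-subgaussian, so
\[
\E\,e^{r\bar\xi\bar c/2}\le\E\,e^{r\bar c^2/8}\le(3/4)^{-1/2}<1.155.
\]
With $m=r^2/2$, it follows that
\[
1+\dchi(\E\tilde P^{\otimes m},Q^{\otimes m})=\E\big(1+\E_Q[gg']\big)^m\le\big(\E\,e^{rX/2}\big)^r\le\Big(1+\frac{0.155}r\Big)^r<1.17.
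\]
Hence $\dtv(\E P^{\otimes m},Q^{\otimes m})\le0.21+me^{-K}<1/3$. No tester succeeds with $m=D^{2/3-o(1)}$ samples.
\end{proof}

\subsection{Hardness for Ising Models}

\begin{proof}[Proof of Corollary~\ref{cor:ising}]
We first make the domain of Section~\ref{sec:tol} finite, by rounding each real coordinate to $\lceil\ln^3D\rceil$ binary digits. The log-densities used there have Lipschitz constant $r^{O(W)}\le\exp(\ln^2D)$. So the law of a rounded sample is pointwise within a factor $1\pm D^{-2}$ of the distribution on the grid proportional to $e^f$. This error affects the distances, and the law of at most $D$ samples, by $o(1)$.

In both constructions $Q$ is now uniform on a Boolean cube, and $V$ is spanned by at most $D$ functions with dyadic rational values. The binary digits of each are computed by a circuit of size $\mathrm{polylog}(D)$. Combine these into one circuit of AND and NOT gates with bounded fan-out. Introduce a $\{0,1\}$ spin for each input and each gate, so that $n\le D\cdot\mathrm{polylog}(D)$.

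Give an AND gate with inputs $x,y$ and output $z$ the penalty $xy-2(x+y)z+3z$. Give a NOT gate with input $x$ and output $z$ the penalty $(x+z-1)^2$. The total penalty $\Pi$ is a quadratic function on a bounded-degree graph. It is zero on correct evaluations of the circuit and at least $1$ elsewhere.

On correct evaluations, each $f\in V$ equals an affine function $\bar f$ of the output spins. Define the Ising models $Q_\beta\propto e^{-\beta\Pi}$ and $P_\beta\propto e^{-\beta\Pi+\bar f}$, which differ only in their fields. For our hard instances,
\[
\dkl(Q_\beta,P_\beta)\le2\max|\bar f|\le\exp(\mathrm{polylog}(n))\qquad\text{for every }\beta.
\]
As $\beta\to\infty$, these models converge to the images of $Q$ and $P$ under circuit evaluation, uniformly over the hard instances. Moreover
\[
1+\dchi(P_\beta,Q_\beta)=\frac{\E_{Q_\beta}e^{2\bar f}}{(\E_{Q_\beta}e^{\bar f})^2}
\]
converges uniformly to $1+\dchi(P,Q)$. Both proofs have slack in their distances and error probabilities, so they apply for a sufficiently large finite $\beta$.
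\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:stat}}

Regard $\Phi=(\phi,\ \phi\phi^\top/\sqrt R)$ as a vector in $\mathbb R^{D+D^2}$. Let $\nu=\E_P\Phi-\E_Q\Phi$, so that $\Delta:=\Delta(P)=\|\nu\|^2$. Let $\bar\Phi_1,\bar\Phi_2$ be the averages of $\Phi$ over two independent sets of $m$ samples, and put
\[
T=(\bar\Phi_1-\E_Q\Phi)\cdot(\bar\Phi_2-\E_Q\Phi).
\]
If $\Gamma$ is the covariance matrix of $\Phi$ under $P$, then $\E T=\Delta$ and
\[
\mathrm{Var}[T]=\frac{2\nu^\top\Gamma\nu}m+\frac{\|\Gamma\|_F^2}{m^2}\le\frac{2\Delta\|\Gamma\|_F}m+\frac{\|\Gamma\|_F^2}{m^2}.
\]

Let $X,X'$ be independent samples from $P$, and let $\zeta=\phi(X)\cdot\phi(X')$. Then $|\zeta|\le R$ and $\Phi(X)\cdot\Phi(X')=\zeta+\zeta^2/R$. Since $0\preceq\Gamma\preceq\E_P[\Phi\Phi^\top]$,
\[
\|\Gamma\|_F^2\le\E(\zeta+\zeta^2/R)^2\le4\,\E\zeta^2=4\|M_P\|_F^2\le4\big(\sqrt D+\sqrt{R\Delta}\big)^2.
\]
For $m\ge C_1(\sqrt D/\tau+\sqrt{R/\tau})$, this gives $\|\Gamma\|_F/m\le4\max\{\tau,\Delta\}/C_1$. Therefore
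\[
\mathrm{Var}[T]\le\Big(\frac8{C_1}+\frac{16}{C_1^2}\Big)\max\{\tau,\Delta\}^2.
\]
For a large enough constant $C_1$, Chebyshev's inequality completes the proof. \qed

\end{document}
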